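# Policy Gradient Can Cycle in Cournot Games with a Linear Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact policy gradient learning in the stochastic Cournot game of Shi and Zhang. Each firm learns the mean of a noisy, nonnegative production level, and the price is cut off at zero. Their convergence theorem covers a linear price and, separately, two firms. We show that it fails in both cases, even with a linear price and constant marginal costs. For every sufficiently large number $N$ of firms, we construct a game with Gaussian policies, with two noise levels of order $1/N$, that has a unique Nash equilibrium and a stable limit cycle. Learning fails to converge from almost every initialization. We also construct a duopoly with wide unimodal noise in which every nonconstant trajectory approaches a cycle. In contrast, every duopoly with concave price, convex costs and log-concave noise converges to a Nash equilibrium, possibly one in which a firm exits. The densities in our cycling duopoly are within a factor $1\pm\varepsilon$ of log-concave ones.

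## I. Introduction

When several reinforcement learning agents share a market, each one changes the problem that the others are solving. It is then unclear whether their policies settle down. Cournot competition is a natural test case, because firms interact only through one price.

Shi and Zhang [1] model policy gradient in this setting. Each firm adds noise to a learned mean, replaces a negative quantity by zero, and follows the gradient of its expected profit. Their Theorem 1 asserts global exponential convergence to the Nash equilibrium if the price is linear or there are two firms. They ask whether the result extends to more general games.

Gradient learning is known to fail in other games. It can avoid Nash equilibria of continuous games [3], and limit cycles have been found numerically in linear quadratic games [4], [5]. With isoelastic demand and a constant step size, it can be chaotic in Cournot competition [6]. None of these examples satisfies the hypotheses of [1].

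The closest work concerns the price floor at zero. The floor destroys monotonicity of the deterministic game [2]. Lagerlöf [7], [8] observed that, under demand uncertainty, it makes the expected price convex and can create multiple equilibria, and he gave a hazard rate condition for uniqueness. With private information, equilibria can be multiple [9] or fail to exist [10]. These results are static, and their uncertainty is exogenous. In [1] the uncertainty comes from the learners, and its size changes as they learn.

Our *main contribution* is to show that this feedback produces cycles within the hypotheses of [1].

- With a linear price and Gaussian policies of two different variances, learning can fail almost everywhere although the equilibrium is unique. The number of firms is large and the noise is arbitrarily small.
- With a linear price and two firms, wide unimodal noise can make every nonconstant trajectory cycle.
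- The two examples cannot be combined. Two firms with Gaussian noise, or any log-concave noise, always converge if exit is allowed as a limit.

Section II gives the model and preliminary facts. Section III states the results and describes the Gaussian construction, which Section IV analyzes. Section V treats two firms, and Section VI concludes.

## II. Problem Setup and Preliminaries

### A. Cournot Game

Firm $i\in\{1,\dots,N\}$ produces $x_i\ge0$ and earns $x_i\,p(\sum_jx_j)-C_i(x_i)$. We use the assumptions of [1].

**(A1)** We have $p(0)>0$. Up to its first zero $y_{\max}$, the price $p$ is concave, strictly decreasing and twice differentiable. Beyond $y_{\max}$ it vanishes.

**(A2)** Each $C_i$ is convex, strictly increasing and twice differentiable, with $C_i'(0)<p(0)$.

We call the game *linear* if $p(y)=(1-y)^+$ and $C_i(x)=c_ix$ with $0<c_i<1$. Linear games satisfy both assumptions.

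### B. Policy Gradient Dynamics

Firm $i$ chooses $\theta_i\in\mathbb R$ and produces $a_i=(\theta_i+X_i)^+$. The $X_i$ are independent and have mean zero. Each has distribution function $F_i$ and a positive, locally Lipschitz density $f_i$ that is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Expected costs are assumed finite. Write
$$S=\sum_ja_j,\qquad q_i=\Pr(a_i>0),\qquad P_i(x)=\mathbb E\,p(x+S-a_i).$$
The expected profit is $J_i=\mathbb E[a_ip(S)-C_i(a_i)]$. Its derivative in $\theta_i$ is
$$
\begin{aligned}
g_i&=\int_0^\infty\big[P_i(x)+xP_i'(x)-C_i'(x)\big]f_i(x-\theta_i)\,dx\\
&=-\int_0^{y_{\max}}xP_i(x)f_i'(x-\theta_i)\,dx-\mathbb E[C_i'(a_i);\,a_i>0].
\end{aligned}\tag{1}
$$
We take right derivatives at kinks. The policy gradient dynamics of [1] are
$$\dot\theta=g(\theta).\tag{2}$$

A *rest point* is a zero of $g$ in $\mathbb R^N$. This is the notion of equilibrium used in [1]. We reserve *Nash equilibrium* for a profile of means that are mutual best responses. Here we allow $\theta_i=-\infty$, which stands for exit, that is, $a_i=0$.

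**Proposition 1.** *If $\theta_i\ge y_{\max}$, then $g_i<0$. If all densities are log-concave, then $P_i$ is log-concave on $[0,\infty)$, and for any $\theta_{-i}$ and $\theta_i<\theta_i'$ there is $r>0$ with*
$$g_i(\theta_i,\theta_{-i})\ge r\,g_i(\theta_i',\theta_{-i}).\tag{3}$$
*In that case every zero of $g_i(\cdot,\theta_{-i})$ is a best response.*

*Proof.* The first claim, also in [1], follows from the second line of (1).

The function $\log p$ is concave and nonincreasing, so $p(x+\sum_{j\ne i}u_j^+)$ is jointly log-concave in $(x,u)$. Marginals of log-concave functions are log-concave [14], which gives the claim for $P_i$.

It follows that $P_i(1+xP_i'/P_i)$ is nonincreasing while positive, and stays nonpositive afterwards. So the bracket in (1) is nonnegative before some $x_0\ge0$ and nonpositive after it. The ratio $f_i(x-\theta_i)/f_i(x-\theta_i')$ is nonincreasing in $x$. Taking $r$ to be its value at $x_0$ gives (3). ∎

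### C. Rectified Gaussians and Competitive Systems

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define
$$m(z)=\mathbb E(z+Z)^+=z\Phi+\varphi,\qquad w(z)=\operatorname{Var}(z+Z)^+=\Phi+zm-m^2,$$
$$\bar m=m/\Phi,\qquad h=2\bar m-m .$$
Then $m'=\Phi$, $w'=2m(1-\Phi)>0$ and $w<1$. Also
$$\bar m'=1-\varphi m/\Phi^2=\operatorname{Var}(Z\mid Z>-z)\in(0,1).$$

**Proposition 2.** *The function $h$ maps $\mathbb R$ onto $(0,\infty)$, and $0<h'<2$. The difference $h-m$ is positive and bounded. As $z\to-\infty$, we have $w'/w\sim|z|$ and $h'/h\sim1/|z|$.*

*Proof.* Let $s=\Phi+zm$ be the second moment of $(z+Z)^+$. For $z\le0$, Cauchy–Schwarz applied to $\Phi=\mathbb E[Z^+(z+Z)^+]$ gives $s\ge2\Phi^2$. For $z\ge0$ we have $(s-2\Phi^2)'=2\Phi(\bar m-2\varphi)\ge0$, since $\bar m(0)=2\varphi(0)$. So $s\ge2\Phi^2$ everywhere.

Now $\Phi^2h'=2\Phi^2-2\varphi m-\Phi^3$ vanishes at $-\infty$ and has derivative $\varphi(2s-3\Phi^2)>0$. Hence $h'>0$, and $h'<2\bar m'<2$.

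As $z\to-\infty$, the law of $|z|(z+Z)$ given $z+Z>0$ tends to the unit exponential law, with all moments. This and $h-m=2(1-\Phi)\bar m$ give the remaining claims. ∎

We set $m=w=h=0$ at $-\infty$. Call $\Omega\subset\mathbb R^3$ *p-convex* if it contains the segment between any two of its points that are ordered coordinatewise. We use the following case of a theorem of Zhu and Smith.

**Proposition 3** ([13]). *Consider an analytic vector field on an open p-convex set $\Omega\subset\mathbb R^3$ whose Jacobian has strictly negative off-diagonal entries. Suppose that all forward orbits stay in $\Omega$ and eventually remain in a fixed compact subset of it. Suppose also that $\Omega$ contains exactly one rest point, which is unstable and has negative Jacobian determinant. Then $\Omega$ contains a nonconstant, orbitally asymptotically stable periodic orbit.*

## III. Cycles in the Stochastic Cournot Game

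**Theorem 1.** *There are constants $N_0,C,\delta>0$ with the following property. For every $N\ge N_0$ there is a linear game with $N$ firms, marginal costs at most $C/\sqrt N$, and Gaussian noise with two standard deviations, both at most $C/N$, such that:*

1. *There is exactly one rest point, and it is the unique Nash equilibrium.*
2. *For Lebesgue almost every initialization, the solution of (2) has no limit in $[-\infty,\infty]^N$. The same holds for the iteration $\theta\leftarrow\theta+\eta g(\theta)$, for each fixed $\eta>0$.*
3. *System (2) has a periodic orbit that is orbitally asymptotically stable in $\mathbb R^N$. Along it, the expected total output of a fixed group of firms varies by at least $\delta$.*

Thus the size of the oscillation stays bounded below as the noise tends to zero.

**Theorem 2.** *For every $\varepsilon>0$ there is a linear duopoly with no Nash equilibrium and exactly one rest point, in which every other trajectory of (2) converges to a nonconstant periodic orbit. Each noise density is smooth, satisfies the conditions of Section II-B, and lies everywhere within a factor $1\pm\varepsilon$ of a Laplace density of large variance.*

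**Theorem 3.** *Let $N=2$, assume (A1) and (A2), and let the noise of Section II-B have log-concave densities. Then along every trajectory of (2) each mean is eventually monotone, and the profile converges in $[-\infty,\infty)^2$ to a Nash equilibrium.*

The idea behind Theorem 1 is as follows. A firm that produces more depresses the price only when the price is positive. At a fixed expected price, a larger variance of total output makes that event less likely. This favors firms that produce a lot when they are active. Because of the rectification, those firms add variance when they expand, so the feedback is positive. A second group is hurt by variance and withdraws, but slowly, because its gradient is small. A third group, with little noise, holds the expected price nearly fixed. The first two groups form a fast activator and a slow inhibitor, as in FitzHugh's oscillator [12].

**The limiting system.** For $v>0$ let
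$$\mathcal D(v)=\Phi\big(m^{-1}(\varphi(0)/\sqrt v)\big).$$
This is $\Pr(Y>0)$ for a Gaussian $Y$ with variance $v$ and $\mathbb EY^+=\varphi(0)$. Its logarithmic derivative in $\log v$ is $-(1-\bar m')/2$, evaluated at the argument of $\Phi$. Therefore
$$\mathcal D(1)=\tfrac12,\qquad \mathcal D'(1)=-\tfrac1{2\pi},\qquad -\tfrac12<\frac{d\log\mathcal D}{d\log v}<0.\tag{4}$$
For a large constant $T$, set
$$b=2h(-T),\qquad \beta=1-\tfrac32w(0)=\tfrac14+\tfrac3{4\pi},\qquad \nu_1=\tfrac32,\qquad \nu_2=\frac{\beta}{w(-T)},$$
$$\gamma_1=\frac{b-h(0)}2<0,\qquad\gamma_2=\frac b4,\qquad\gamma_3=0 .$$
With $V(z)=\nu_1w(z_1)+\nu_2w(z_2)$, consider
$$\dot z_\tau=\Phi(z_\tau)H_\tau(z),\qquad H_\tau(z)=\mathcal D(V(z))\,(b-h(z_\tau))-\gamma_\tau,\qquad\tau=1,2.\tag{5}$$
The point $z^*=(0,-T)$ satisfies $V=1$ and $H=0$.

**Lemma 1.** *For sufficiently large $T$:*

*(a) If $d\in(0,1]$ and $z\in[-\infty,\infty)^2$ satisfy $d=\mathcal D(V(z))$ and $h(z_\tau)=(b-\gamma_\tau/d)^+$ for $\tau=1,2$, then $d=1/2$ and $z=z^*$. In particular, $z^*$ is the only zero of $H$.*

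*(b) Both eigenvalues of the Jacobian $L$ of (5) at $z^*$ have positive real part.*

*(c) There is a rectangle $\mathcal R=I_1\times I_2$ with $z^*$ in its interior, on whose boundary $H$ points strictly inward.*

**The game.** Fix such a $T$. Given a large constant $K$, put $n=N/(\nu_1+\nu_2+K)$ and form three groups.

| Group | Number of firms | Standard deviation $\sigma_i$ | Marginal cost $c_i$ |
|---|---|---|---|
| 1 | $n_1=\lfloor\nu_1n\rfloor$ | $1$ | $\varphi(0)\sqrt n+\gamma_1$ |
| 2 | $n_2=\lfloor\nu_2n\rfloor$ | $1$ | $\varphi(0)\sqrt n+\gamma_2$ |
| 3 | $n_3=N-n_1-n_2$ | $1/K$ | $\varphi(0)\sqrt n$ |

The price is $(W-S)^+$ with $W=bn_3$. Dividing quantities, prices and marginal costs by $W$ gives a linear game. It divides both $\theta$ and $g$ by $W$, so it preserves the dynamics and the step size. For fixed $K$ we have $W=\Theta(N)$, which gives the bounds on costs and noise in Theorem 1. We work in the units of the table.

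Write $o(1)$ for a quantity that tends to zero uniformly when first $N\to\infty$ and then $K\to\infty$. Constants in $O(\cdot)$ depend only on $T$ unless we say otherwise. The next three lemmas hold for large $K$ and then large $N$.

Let $P=\mathbb E(W-S)^+$ and $G_i=g_i/q_i$. A profile is *symmetric* if the means agree within each group. Symmetric profiles form an invariant subspace. We number the firms so that firm $\tau$ is in group $\tau$, and use $(\theta_1,\theta_2,\theta_3)$ as coordinates on this subspace. Let $\partial_\tau$ denote differentiation in the common mean of group $\tau$, and put
$$z=(\theta_1,\theta_2),\qquad\zeta=P-\varphi(0)\sqrt n-b\,\mathcal D(V(z)).$$

**Lemma 2.** *Each $(z,\zeta)$ in $\mathcal B=\mathcal R\times[-1-b,1+b]$ comes from exactly one symmetric profile. This profile depends smoothly on $(z,\zeta)$ and has $\theta_3=b+o(1)$. In $C^1(\mathcal B)$,*
$$(G_1,G_2,G_3)=(\zeta+H_1(z),\ \zeta+H_2(z),\ \zeta)+o(1).\tag{6}$$
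*On $\mathcal B$, for all groups $\tau,\rho$, both $\partial_\tau\zeta$ and $\partial_\tau G_\rho$ are of the form*
$$-n_\tau q_\tau\big(\mathcal D(V(z))+o(1)\big).\tag{7}$$

**Lemma 3.** *There is $\kappa>0$ with the following property. Suppose $P\ge\sqrt n/4$ and the means in the three groups lie in $I_1$, $I_2$ and $[b/2,2b]$, respectively. If $i,j$ are in the same group and $\theta_i\ge\theta_j$, then $G_i-G_j\le-\kappa(\theta_i-\theta_j)$.*

Call $\theta\in[-\infty,\infty)^N$ a *generalized rest point* if $G_i=0$ whenever $\theta_i$ is finite, and $P\le c_i$ whenever $\theta_i=-\infty$.

**Lemma 4.** *Every generalized rest point is finite and symmetric, with $(z,\zeta)=(z^*,0)+o(1)$.*

Two remarks relate these results to [1]. First, Proposition 3 of [1] computes the Hessian of an expectation by averaging the almost-everywhere Hessian, and the two-player proof there does the same. This omits the contributions of the kinks at $a_i=0$ and $S=y_{\max}$. For example, $m''=\varphi>0$, although $z^+$ has second derivative zero almost everywhere.

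Second, the floor in (A1) is essential to our examples. With the price $1-S$ on all of $[0,\infty)$, the game has the exact potential $\mathbb E[S-\sum_{i\le j}a_ia_j-\sum_iC_i(a_i)]$ and cannot cycle. At the equilibrium of our Gaussian example the price is zero about half the time, and our $N_0$ is very large. The results do not conflict with the small experiments in [1].

## IV. Proof of Theorem 1

### A. Proof of Lemma 1

(a) Put $r=1/(2d)$. Then
$$h(z_1)=b+(h(0)-b)r,\qquad h(z_2)=\tfrac b2(2-r)^+ .$$
Write $V=v_1(r)+v_2(r)$, where $v_\tau=\nu_\tau w(z_\tau)$. Thus $v_1(1)=1-\beta$ and $v_2(1)=\beta$.

Since $w\circ h^{-1}$ is bounded and differentiable, there is $\Lambda\ge1$, independent of $T$, with $|v_1(r)-v_1(1)|\le\Lambda|r-1|$. We also claim that
$$v_1(r)\le r^2-\tfrac1{20}\qquad(r\ge1).\tag{8}$$
For such $r$ we have $z_1\ge0$ and $r\ge h(z_1)/h(0)$. The values $\Phi(\frac12)\approx0.69146$, $\varphi(\frac12)\approx0.35207$, $\Phi(1)\approx0.84134$ and $\varphi(1)\approx0.24197$ give
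$$w(\tfrac12)<0.56,\quad w(1)<0.76,\quad \frac{h(1/2)^2}{h(0)^2}>1.21,\quad\frac{h(1)^2}{h(0)^2}>1.55 .$$
For $z_1$ in $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$, respectively, $v_1$ is therefore at most $0.84$, $1.14$ and $1.5$, while $r^2$ is at least $1$, $1.21$ and $1.55$. This proves (8).

Let $M$ be the infimum of $(w'/w)/(h'/h)$ on $\{h\le b\}$. By Proposition 2, $M\to\infty$ as $T\to\infty$. Integrating gives
$$v_2(r)\ge\beta(2-r)^M\quad(r\le1),\qquad v_2(r)\le\beta\big((2-r)^+\big)^M\quad(r\ge1).$$
Put $r_0=\beta/(2\Lambda)$. Take $T$ so large that $\beta M>\Lambda$ and $\beta(1-r_0)^M<1/20$.

If $r<1$, then $V\ge1+(\beta M-\Lambda)(1-r)>1$. By (4) this forces $r>1$, a contradiction.

If $r>1$, then (4) requires $V\ge r^2$. For $r\le1+r_0$, convexity of $(2-r)^M$ gives $v_2(r)\le\beta-\Lambda(r-1)$, so $V\le1$. For $r\ge1+r_0$ we have $v_2(r)<1/20$, so $V<r^2$ by (8). Hence $r=1$.

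(b) Evaluate the following at $z_\tau^*$:
$$\alpha_\tau=\tfrac12\Phi h',\qquad\kappa_\tau=\frac{(h-b)\nu_\tau w'}{\pi h'} .$$
By (4), $L$ is $-\operatorname{diag}(\alpha_\tau)$ plus a rank-one matrix with diagonal entries $\alpha_\tau\kappa_\tau$. Therefore
$$\operatorname{tr}L=\alpha_1(\kappa_1-1)+\alpha_2(\kappa_2-1),\qquad\det L=\alpha_1\alpha_2(1-\kappa_1-\kappa_2).$$
We have $h(0)=3\varphi(0)$, $w'(0)=\varphi(0)$ and $h'(0)=(3\pi-8)/(2\pi)$. As $T\to\infty$,
$$\kappa_1\to\frac9{2\pi(3\pi-8)}>1,\qquad\kappa_2\sim-\frac{\beta T^2}\pi .$$
The inequality holds because $2\pi(3\pi-8)<8.96$. Since $\alpha_1$ is fixed and $\alpha_2\le\Phi(-T)$, the trace and the determinant are both positive for large $T$.

(c) We have $H_1>0$ when $h(z_1)\le b$, and $H_2<0$ when $h(z_2)\ge b$. Since $\mathcal D(V)\ge\mathcal D(\nu_1+\nu_2)$, also $H_1<0$ for large $z_1$. For very negative $z_2$ we have $V\le2$, so $\mathcal D(V)\ge1/(2\sqrt2)>1/4$ and $H_2>0$. Each bound is uniform in the other coordinate. ∎

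### B. An Exact Formula for the Gradient

Put $m_i=\mathbb Ea_i$, $h_i=\sigma_ih(\theta_i/\sigma_i)$ and $D=\Pr(S<W)$. Let $a_i^*$ have the law of $a_i$ given $a_i>0$, and let $U$ be uniform on $[0,1]$. All auxiliary variables are independent. By (1),
$$G_i=\mathbb E[P_i(a_i^*)+a_i^*P_i'(a_i^*)]-c_i .$$
Since $P=(1-q_i)P_i(0)+q_i\mathbb EP_i(a_i^*)$, we have
$$\mathbb EP_i(a_i^*)-P=(1-q_i)\,\mathbb E[a_i^*P_i'(Ua_i^*)].$$
Let $\hat a_i$ have density $xf_i(x-\theta_i)/m_i$ on $x>0$. Let $\xi_i$ equal $\hat a_i$ with probability $1/(2-q_i)$, and $U\hat a_i$ otherwise. Using $h_i=(2-q_i)\mathbb Ea_i^*$, we obtain
$$G_i=P-c_i-h_iD_i,\qquad D_i=-\mathbb EP_i'(\xi_i)=\Pr(S-a_i+\xi_i<W).\tag{9}$$
In particular, $G_i$ extends continuously to $[-\infty,\infty)^N$, with value $P-c_i$ at $\theta_i=-\infty$.

The function $Q=P_i$ is convex and log-concave, with $-1\le Q'\le0$. For $x<x'$ and $Q(x)>0$, log-concavity gives $Q'(x')\le Q'(x)Q(x')/Q(x)$. Hence $0\le Q'(x')-Q'(x)\le(x'-x)/Q(x)$. Since $Q$ is nonincreasing,
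$$|Q'(x)-Q'(x_0)|\le|x-x_0|/Q(x_0)\qquad(x,x_0\ge0,\ Q(x_0)>0).\tag{10}$$
The same holds if two firms are removed from $S$ instead of one.

We claim that, for a constant $d_0>0$ and every profile,
$$P\ge\sqrt n/4\quad\Longrightarrow\quad D\ge d_0\ \text{ and }\ D_i=D+O(n^{-1/2}).\tag{11}$$
Let $s^2=\operatorname{Var}S\le(\nu_1+\nu_2+1)n$. If $W-\mathbb ES\ge2s$, Chebyshev's inequality gives $D\ge3/4$. Otherwise Cauchy–Schwarz gives $P\le2sD+s\sqrt D\le3s\sqrt D$. This proves the first part.

For the second part, note that $D=-\mathbb EP_i'(a_i)$ and $P_i(m_i)\ge P-1$. By (10) with $x_0=m_i$, it suffices to bound $\mathbb E|\xi_i-m_i|$ uniformly in $\theta_i$. For $\sigma_i=1$,
$$\mathbb E|\xi_i-m_i|\le\mathbb E|\hat a_i-m_i|+(1-q_i)\mathbb E\hat a_i\le1+\frac wm+(1-\Phi)\Big(m+\frac wm\Big).$$
The right side is bounded on $\mathbb R$. Smaller $\sigma_i$ follow by scaling.

### C. Proof of Lemma 2

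First use the coordinates $(z,y)$, where $y=(W-\mathbb ES)/\sqrt n$, on a fixed compact set. The mean $\theta_3$ is determined by
$$n_3m_3=bn_3-\sqrt n\,y-n_1m(z_1)-n_2m(z_2).$$
Hence $\theta_3=b+O(1/K)$, $q_3=1-o(1)$ and $\nabla\theta_3=O(1/K)$. It follows that $h_3=b+o(1)$ and $\tilde V:=\operatorname{Var}(S)/n=V(z)+o(1)$, both in $C^1$. We claim that, in $C^1$,
$$P/\sqrt n=\sqrt V\,m(y/\sqrt V)+o(1),\qquad D_\tau=\Phi(y/\sqrt V)+o(1).\tag{12}$$

To prove this, fix $K$ and allow constants to depend on it. Let $\chi_\tau(\omega)=\mathbb Ee^{-\mathrm i\omega(a_\tau-m_\tau)}$. The characteristic function of $(W-S)/\sqrt n$ is
$$\Psi(\omega)=e^{\mathrm i\omega y}\prod_\tau\chi_\tau(\omega/\sqrt n)^{n_\tau}.$$
Define $\Psi_\tau$ in the same way, with one copy of $a_\tau$ replaced by $\xi_\tau$. Fourier inversion gives
$$\frac P{\sqrt n}=\frac y2+\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}\Psi}{\omega^2}\,d\omega,\qquad D_\tau=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\Psi_\tau}\omega\,d\omega .$$

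For $|\omega|$ at most a small $\omega_0$, we have $\log\chi_\tau=-\frac12\omega^2\operatorname{Var}a_\tau+O(|\omega|^3)$, and the replaced factor is $1+O(|\omega|)$. Both expansions may be differentiated in $\theta_\tau$. So for each $\omega$, the functions $\Psi$ and $\Psi_\tau$ differ from $e^{\mathrm i\omega y-\omega^2\tilde V/2}$ by terms that tend to zero in $C^1(z,y)$.

On $\omega\le\omega_0\sqrt n$, the same expansions give $|\Psi|,|\Psi_\tau|\le Ce^{-c\omega^2}$. They also show that both integrands and their gradients are at most $C/(1+\omega^2)$. Dominated convergence applies on this range.

On $\omega>\omega_0\sqrt n$, write $\Psi$ as $e^{\mathrm i\omega W/\sqrt n}$ times the uncentered factors $\mathbb Ee^{-\mathrm i\omega a_j/\sqrt n}$. Each $a_j$ has an absolutely continuous component and its mean ranges over a compact set. So each factor has modulus at most $1-c$. Its derivative in $\theta_j$ is at most $\int|f_j'|$ in modulus. The factor for $\xi_\tau$ and its derivative are $O(\sqrt n/\omega)$, because the density of $\xi_\tau$ and its $\theta_\tau$-derivative have bounded variation. The contributions of $\Psi$, $\Psi_\tau$ and their gradients on this range are therefore exponentially small in $n$.

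This proves (12) with $\tilde V$ in place of $V$. Letting $K\to\infty$ proves (12).

Let $y^0(z)$ solve $\sqrt V\,m(y^0/\sqrt V)=\varphi(0)$, so that $\Phi(y^0/\sqrt V)=\mathcal D(V)$. By (12) and the implicit function theorem, each $(z,\zeta)\in\mathcal B$ is attained at a point $y=y^0(z)+o(1)$, with error in $C^1(\mathcal B)$. There is no other solution, because $P$ is strictly decreasing in $\theta_3$. Substituting in (9) gives (6).

Finally, $\partial_\tau y=-n_\tau q_\tau/\sqrt n$. By (12), $\partial_\tau P$ has the form (7). The other terms in $\partial_\tau\zeta$ and $\partial_\tau G_\rho$ are $O(1+n_\tau/\sqrt n)$, and are absorbed in the error. ∎

### D. Proof of Lemma 3

Let $Q(x)=\mathbb E\,p(x+S-a_i-a_j)$, which does not depend on $\theta_i$ or $\theta_j$. We have $Q(0)\ge P$ and $-Q'(0)\ge D\ge d_0$. By (10),
$$Q(x)=Q(0)+Q'(0)x+R(x),\qquad R(0)=0,\quad|R'(x)|\le4x/\sqrt n .$$
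Therefore
$$G_i=Q(0)-c_i+Q'(0)(h_i+m_i+m_j)+r(\theta_i,\theta_j),$$
where $r=\mathbb E[R(a_i^*+a_j)+a_i^*R'(a_i^*+a_j)]$. Differentiating the Gaussian densities gives $\nabla r=O(K/\sqrt n)$ on the stated intervals. Subtracting the corresponding formula for $G_j$,
$$G_i-G_j\le-d_0(h_i-h_j)+O(K/\sqrt n)(\theta_i-\theta_j).$$
By Proposition 2, and since $h'\to1$ at $+\infty$, the derivative $h'(\theta/\sigma_i)$ is bounded below by a positive constant on these intervals. ∎

### E. Proof of Lemma 4

If all firms exited, we would have $P=W>c_i$. So some $\theta_i$ is finite, and (9) gives $P\ge c_i$. Thus $u:=P-\varphi(0)\sqrt n\ge\gamma_1$, and (11) applies. For every firm $i$ in group $\tau$, including those that exit,
$$h_i=\frac{(u-\gamma_\tau)^+}D\big(1+O(n^{-1/2})\big).\tag{13}$$

Since $D\ge d_0$, Chebyshev's inequality gives $\mathbb ES\le W+O(\sqrt n)$. So some firm in group 3 has $m_i\le b+o(1)$. In that group $h_i-m_i=O(1/K)$, and (13) gives $u\le b+o(1)$. Consequently all $h_i$ and $m_i$ are $O(1)$.

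By Jensen's inequality, $W-\mathbb ES\le P=O(\sqrt n)$. Hence $y=(W-\mathbb ES)/\sqrt n$ is bounded, and the average of $m_i$ over group 3 is $b+o(1)$. By (13),
$$u=bD+o(1),\qquad h_i=(b-\gamma_\tau/D)^++o(1).$$

Define $\tilde z$ by $h(\tilde z_\tau)=(b-\gamma_\tau/D)^+$, and let $V=V(\tilde z)$. Then $\operatorname{Var}(S)/n=V+o(1)$. This is bounded away from zero, because $h(\tilde z_1)\ge b$. Also $\sum_i\mathbb E|a_i-m_i|^3=O(n)$. Lyapunov's central limit theorem and uniform integrability give
$$\varphi(0)=\sqrt V\,m(y/\sqrt V)+o(1),\qquad D=\Phi(y/\sqrt V)+o(1).$$
So $D=\mathcal D(V(\tilde z))+o(1)$. The function $D\mapsto\mathcal D(V(\tilde z))$ is continuous on $[d_0,1]$, so Lemma 1(a) gives $D=1/2+o(1)$.

All means are therefore within $o(1)$ of $0$, $-T$ or $b$, according to their group. Lemma 3 shows that the profile is symmetric. Finally, $\zeta=u-b\,\mathcal D(V(z))=o(1)$. ∎

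### F. Completing the Proof

*Uniqueness.* By Lemma 1, the limit map in (6) has exactly one zero, and that zero is nondegenerate. So $G$ has exactly one zero $\theta^*$ in $\mathcal B$, with coordinates $(z^*,0)+o(1)$. By Lemma 4, it is the only generalized rest point. It is a Nash equilibrium by Proposition 1. Conversely, every Nash equilibrium is a generalized rest point, because (9) shows that exit is suboptimal when $P>c_i$. This proves part 1.

*Instability.* By (7),
$$\dot\zeta=-n_3\big[(\mathcal D(V(z))+o(1))G_3+o(1)G_1+o(1)G_2\big].\tag{14}$$
Since $G(\theta^*)=0$, the Jacobian of the symmetric system at $\theta^*$, in the coordinates $(z,\zeta)$, is
$$A=\begin{pmatrix}L+o(1)&O(1)\\ n_3\,o(1)&-n_3(\frac12+o(1))\end{pmatrix}.$$
The polynomial $\det(\lambda I-A)/n_3$ converges coefficientwise to $\frac12\det(\lambda I-L)$. So $A$ has two eigenvalues with positive real part, and $\det A<0$.

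Suppose a trajectory, or a sequence of iterates, has a limit in $[-\infty,\infty]^N$. No coordinate tends to $+\infty$, by Proposition 1. By continuity of $G$, the limit is a generalized rest point, so it equals $\theta^*$.

We now use the standard saddle avoidance argument [3]. Let $\Xi$ be the time-one map or the update map. Its derivative at $\theta^*$ has an eigenvalue of modulus greater than one. By the center-stable manifold theorem [17], the points whose forward orbits stay near $\theta^*$ form a null set. The map $\Xi$ is analytic and its Jacobian determinant is not identically zero. For the update map this holds because $\nabla g\to0$ as all means tend to $-\infty$. So preimages of null sets are null. Taking the union of all iterated preimages proves part 2.

*A stable cycle.* Let $\Omega=\{z\in\operatorname{int}\mathcal R,\ |\zeta|<\delta_0\}$, viewed in the coordinates $(\theta_1,\theta_2,\theta_3)$. Here $\delta_0<1$ is smaller than the inward component of $H$ on every side of $\mathcal R$. By (6) and (14), the field points strictly inward on the boundary of $\Omega$. The time-one image of $\overline\Omega$ is therefore a compact absorbing subset of $\Omega$.

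On a segment between two ordered points of $\Omega$, the price $P$ is monotone. So $|\zeta|\le1+b$ on that segment. By (7), $\zeta$ is then monotone there too, and the segment lies in $\Omega$. Thus $\Omega$ is p-convex.

The off-diagonal entries of the Jacobian are negative by (7). The field is analytic, since it is a Gaussian convolution of a bounded function. Proposition 3 now gives a periodic orbit $\mathcal O$ that is asymptotically stable within the symmetric subspace.

Lemma 3 applies in a neighborhood of $\mathcal O$ in $\mathbb R^N$. Put $\psi_i=\int_0^{\theta_i}du/\Phi(u/\sigma_i)$, so that $\dot\psi_i=G_i$. Within each group, $|\psi_i-\psi_j|$ decays exponentially while the trajectory stays in that neighborhood. Hence $(\theta_1,\theta_2,\theta_3)$ follows the symmetric system, up to an exponentially decaying perturbation proportional to the initial asymmetry. A smooth local Lyapunov function for $\mathcal O$ in the subspace then shows that nearby trajectories stay nearby and converge to $\mathcal O$.

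*Amplitude.* Let $(\tilde z,\tilde\zeta)$ be the deviation from the rest point along $\mathcal O$. By (6),
$$G_3=\tilde\zeta+o(1)(|\tilde z|+|\tilde\zeta|),\qquad G_1,G_2=O(|\tilde z|+|\tilde\zeta|).$$
Applying (14) where $|\tilde\zeta|$ is largest gives $\max|\tilde\zeta|=o(1)\max|\tilde z|$.

Choose an inner product with $\langle v,Lv\rangle\ge c|v|^2$ for some $c>0$. Where $|\tilde z|$ attains its maximum $s>0$,
$$0=\langle\tilde z,\dot z\rangle\ge(c-o(1)-O(s))\,s^2 .$$
So $s$ is bounded below, independently of $K$ and $N$. At that point the field (5) is bounded away from zero. Along $\mathcal O$, the velocity $\dot z$ differs from this field by $o(1)$. Hence $z_1$ or $z_2$ varies by at least a constant.

The expected output of the corresponding group then varies by at least a constant times $n$. Fix $K$ large. This variation is a fixed fraction of $W$, which proves part 3. ∎

## V. Two-Firm Games

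In this section $\partial_i=\partial/\partial\theta_i$.

### A. Proof of Theorem 2

**Densities.** Let $k$ be smooth, with $xk(x)\ge0$ everywhere and $k(x)=\operatorname{sign}x$ for $|x|\ge3$. For small $\lambda$, consider the density proportional to $\exp(-\lambda\int_0^xk)$. It is unimodal at zero and satisfies $-f'=\lambda kf$.

To make its mean zero, add $s^+\chi(x)-(-s)^+\chi(-x)$ to $k$, where $\chi$ is a smooth probability density supported in $[3,4]$. The quantity $\lambda\int x\exp(-\lambda\int_0^xk)\,dx$ is strictly decreasing in $s$. As $\lambda\to0$ it tends to a constant minus $s$. So it has a unique zero $s$, which stays bounded and depends continuously on $k$. We always make this correction. Then, uniformly in $x$,
$$f(x)=\tfrac\lambda2e^{-\lambda|x|}(1+O(\lambda)).\tag{15}$$

Define
$$\bar k(\theta)=6\int_0^1x(1-x)\,k(x-\theta)\,dx .$$

For firm 2, take a parameter $|\alpha|\le0.01$ and let
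$$k_2(x)=x\,(40x^2-54x+18.3+\alpha)\qquad(-1\le x\le2).$$
The quadratic factor is positive, and $k_2>1$ on $[1,2]$. Interpolate to $\operatorname{sign}x$ with a fixed cutoff, so that $k_2\ge1$ on $[1,\infty)$. The density $6x(1-x)$ is symmetric with variance $1/20$, so
$$\bar k_2(\theta)=0.945-40(\theta-0.05)^3+\alpha(0.5-\theta)\qquad(|\theta|\le1).\tag{16}$$
Since $k_2(-0.05)=-1.055-0.05\alpha$, we can fix a small $\ell>0$ such that
$$k_2(x)\le-1.01\quad\text{for }|x+0.05|\le3\ell .\tag{17}$$

For firm 1, choose $k_1$ positive on $(0,\infty)$, at least $1$ on $[1,\infty)$, negative on $(-\ell/2,0)$, and zero on $[-1,-\ell/2]$. Scale its part on $(-\ell/2,0)$ so that $\bar k_1(1-\ell)=0$.

Then $\bar k_1>0$ on $(-\infty,0]$ and $\bar k_1(1)<0$. Write $u(x)=x(1-x)$. At any zero $\theta\in(0,1)$,
$$\bar k_1'(\theta)=6\int_0^1u(x)\Big[\frac{u'(x)}{u(x)}-\frac{u'(\theta)}{u(\theta)}\Big]k_1(x-\theta)\,dx<0,$$
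because $u'/u$ is strictly decreasing. So $1-\ell$ is the only zero in $(-\infty,1]$, and it is simple.

Use the rates $\lambda_2=\lambda$ and $\lambda_1=\mu=\lambda^5$. Set $c_1=\mu^3$ and $c_2=\hat c\lambda^2/12$, where $\hat c\in(0,0.99)$ is chosen below. All estimates are for $\lambda\to0$ and are uniform in $\alpha$.

**A unique rest point.** For $j\ne i$ and $x\in[0,1]$ we have $P_i(x)=\int_0^{1-x}F_j(y-\theta_j)\,dy$. By (1),
$$g_i=\lambda_i\int_0^1xP_i(x)\,(k_if_i)(x-\theta_i)\,dx-c_iq_i.\tag{18}$$
By (15), $f_i(x-\theta_i)/q_i=\lambda_i(1+O(\lambda))$ for $\theta_i\le1$. So on $(-\infty,1]^2$,
$$\Gamma_i:=\frac{12}{\lambda_i^2}\Big(\frac{g_i}{q_i}+c_i\Big)=2(1-q_j)\,\bar k_i(\theta_i)+O(\lambda),\qquad q_j\le\tfrac12+O(\lambda).$$
On $[-1,1]^2$ we have $\Gamma_i=\bar k_i(\theta_i)+O(\lambda)$ in $C^1$. Rest points are the solutions of $\Gamma_1=12\mu$ and $\Gamma_2=\hat c$.

For $\theta_i\ge1$ we have $g_i\le-c_iq_i$. For $\theta_i\le-1$ and $\theta_j\le1$ we have $\Gamma_i\ge1-O(\lambda)$, so $g_i>0$. Thus every forward orbit is bounded, and all rest points lie in $(-1,1)^2$.

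In this square, $g_1=0$ defines a graph $\theta_1=B(\theta_2)$, with $B=1-\ell+O(\lambda)$ in $C^1$. On the graph, $-\partial_1g_1$ is positive and of order $\mu^2$. Put $\Gamma(\theta_2)=\Gamma_2(B(\theta_2),\theta_2)$. This function does not depend on $\hat c$, and it equals $\bar k_2+O(\lambda)$ in $C^1$.

By (16), $\max_{[-1,1]}\Gamma'=-\alpha+O(\lambda)$. This maximum is continuous in $\alpha$, so we can choose $\alpha=O(\lambda)$ with
$$\max_{[-1,1]}\Gamma'=-\mu^2 .$$
A maximizer satisfies $\theta_2^*=0.05+O(\sqrt\lambda)$. Set $\hat c=\Gamma(\theta_2^*)=0.945+O(\lambda)$. Since $\Gamma$ is strictly decreasing, $\theta^*=(B(\theta_2^*),\theta_2^*)$ is the only rest point.

**The rest point repels.** All derivatives are now evaluated at $\theta^*$. By (15) and (18),
$$\partial_1g_2=-\frac{\mu\lambda^2}{24}\,(0.945+O(\lambda)).$$
We show that the other cross derivative has the opposite sign.

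Let $\varrho=f_2/F_2$. On the interval in (17),
$$\varrho'=-\varrho(\lambda k_2+\varrho)=-\lambda^2(k_2+1+O(\lambda))\ge\lambda^2/200 .$$
The function $v(x)=-\partial_2\log P_1(x)$ is the average of $\varrho(y-\theta_2^*)$ over $y\in[0,1-x]$, with weights $F_2(y-\theta_2^*)=\frac12+O(\lambda)$. Hence $v'\le-c\lambda^2$ on $(1-2\ell,1)$, where $c$ denotes a positive constant that may change from line to line.

Using $g_1=0$ in (18),
$$\partial_2g_1=\mu\int_0^1xP_1(x)\,[v(\theta_1^*)-v(x)]\,(k_1f_1)(x-\theta_1^*)\,dx-v(\theta_1^*)c_1q_1 .$$
The integrand vanishes for $x\le1-2\ell$. Elsewhere, both the bracket and $k_1$ have the sign of $x-\theta_1^*$, and the bracket has size at least $c\lambda^2|x-\theta_1^*|$. The last term is $O(\lambda\mu^3)$. So $\partial_2g_1\ge c\lambda^2\mu^2$, and $B'\ge c\lambda^2$.

Differentiating $g_2$ along the graph gives
$$\partial_2g_2+B'\,\partial_1g_2=-\lambda^2q_2\mu^2/12 .$$
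The Jacobian determinant is this negative number times $\partial_1g_1$, so it is positive. The same identity gives $\partial_2g_2\ge c\lambda^4\mu$. Since $\partial_1g_1=O(\lambda^5\mu)$, the trace is positive too.

Thus $\theta^*$ is a source, and it lies in the $\omega$-limit set of no other point. By the Poincaré–Bendixson theorem, every other trajectory converges to a nonconstant periodic orbit.

Finally, $\partial_2g_2>0$ shows that $\theta_2^*$ is not a best response. Every best response is below $1$, and exit is not a best response to a mean in $[-\infty,1]$, since $g_i>0$ for $\theta_i\le-1$. So there is no Nash equilibrium. ∎

### B. Proof of Theorem 3

We combine Amir's use of log-concave demand [11] with the usual argument for planar competitive systems [16].

Let $R_i(\theta)=\mathbb E[a_ip(S)]>0$. It is $C^2$, since it is the convolution of a bounded Lipschitz function with a density whose gradient is integrable. The cost term in (1) equals
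$$C_i'(0)q_i+\int_0^\infty(1-F_i(x-\theta_i))\,dC_i'(x).$$
It is $C^1$ by dominated convergence, because $f_i(x)\le1-F_i(x-1)$ for $x\ge1$. So $g$ is $C^1$.

Since $p$ is log-concave, every ordered $2\times2$ minor of the kernel $x^+p(x^++y^+)$ is nonpositive. Since $f_i$ is log-concave, every such minor of $f_i(x-\theta)$ is nonnegative. By the Cauchy–Binet composition formula [15], the minors of $R_i(\theta_1,\theta_2)$ are nonpositive. Hence
$$R_i\,\partial_1\partial_2R_i\le\partial_1R_i\,\partial_2R_i .$$
For $j\ne i$ we have $\partial_jR_i<0$. Where $g_i=0$, the derivative $\partial_iR_i$ equals the cost term, which is positive. Therefore $\partial_jg_i<0$ wherever $g_i=0$.

On a nonconstant trajectory, $g_1$ and $g_2$ never vanish together. Whenever $g_i=0$,
$$\frac d{dt}(g_1g_2)=g_j^2\,\partial_jg_i<0 .$$
So $g_1g_2$ vanishes at most once, and both means are eventually monotone. They are bounded above by Proposition 1, so they have a limit $\theta^\infty\in[-\infty,\infty)^2$.

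If $\theta_i^\infty$ is finite, then $g_i(\theta^\infty)=0$, and $\theta_i^\infty$ is a best response by Proposition 1. Suppose instead that $\theta_i^\infty=-\infty$. If $g_i(\theta',\theta_j^\infty)>0$ for some $\theta'$, then continuity and (3) give $\dot\theta_i>0$ at all large times, a contradiction. So $J_i(\cdot,\theta_j^\infty)$ is nonincreasing, and exit is a best response. ∎

## VI. Conclusion

In the stochastic Cournot game with a price floor, neither a linear price nor two firms guarantees convergence of policy gradient. With many firms, arbitrarily small Gaussian noise can sustain an oscillation of fixed size around a unique equilibrium. With two firms, log-concave noise guarantees convergence, and this guarantee does not extend to densities within a factor $1\pm\varepsilon$ of log-concave ones.

Our Gaussian example uses exact gradients, a common learning rate and two noise levels. We leave open whether a common variance allows cycles in a linear game, and how few firms suffice. Theorem 3 shows that at least three are needed.

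## References

[1] Y. Shi and B. Zhang, "Multi-agent reinforcement learning in Cournot games," arXiv:2009.06224, 2020.

[2] Y. Shi and B. Zhang, "No-regret learning in Cournot games," arXiv:1906.06612, 2019.

[3] E. Mazumdar, L. J. Ratliff and S. S. Sastry, "On gradient-based learning in continuous games," arXiv:1804.05464, 2018.

[4] E. Mazumdar, L. J. Ratliff, M. I. Jordan and S. S. Sastry, "Policy-gradient algorithms have no guarantees of convergence in linear quadratic games," arXiv:1907.03712, 2019.

[5] F. Thömmes, L. Günther, K. Handwerker, B. Varga and S. Hohmann, "On policy gradient dynamics in linear quadratic games," arXiv:2612.18251, 2026.

[6] Y. K. Cheung, S. Leonardos and G. Piliouras, "Learning in markets: Greed leads to chaos but following the price is right," arXiv:2103.08529, 2021.

[7] J. N. M. Lagerlöf, "Insisting on a non-negative price: Oligopoly, uncertainty, welfare, and multiple equilibria," *International Journal of Industrial Organization*, 2007.

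[8] J. N. M. Lagerlöf, "Equilibrium uniqueness in a Cournot model with demand uncertainty," *Topics in Theoretical Economics*, 2006.

[9] S. Hurkens, "Bayesian Nash equilibrium in 'linear' Cournot models with private information about costs," working paper, 2012.

[10] E. Einy, O. Haimanko, D. Moreno and B. Shitovitz, "On the existence of Bayesian Cournot equilibrium," *Games and Economic Behavior*, 2010.

[11] R. Amir, "Cournot oligopoly and the theory of supermodular games," *Games and Economic Behavior*, 1996.

[12] R. FitzHugh, "Impulses and physiological states in theoretical models of nerve membrane," *Biophysical Journal*, 1961.

[13] H.-R. Zhu and H. L. Smith, "Stable periodic orbits for a class of three dimensional competitive systems," *Journal of Differential Equations*, vol. 110, pp. 143–156, 1994.

[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, 1973.

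[15] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[16] H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society, 1995.

[17] M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds*, Springer, 1977.
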